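# Optimal Lower Bounds for Time-Uniform Poincaré Inequalities

Claude

*Autonomous unpublished manuscript*

**Summary.** Malrieu and Talay proved that the transition laws of certain Langevin diffusions satisfy a Poincaré inequality whose constant $C$ depends neither on time nor on the starting point. We give optimal lower bounds for $C$. For every smooth potential on $\mathbb R^d$ with a finite Gibbs measure, and with no curvature assumption, such an inequality forces Talagrand's inequality with constant $9C/4$ for that measure. It also forces exponential decay of entropy, and a Faber–Krahn inequality involving the square root of a logarithm. If the Hessian is at least $-K$, with $K\ge0$, it forces a Logarithmic Sobolev inequality with constant $2C(2+KC)$. One-dimensional examples show that these two constants, the decay profile and the square root are optimal. In particular, the Logarithmic Sobolev inequality can fail without a curvature bound. The lower bounds pass to the explicit Euler scheme as the step tends to zero.

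## 1 Time-Uniform Poincaré Inequalities

Confidence intervals for a long simulation call for functional inequalities whose constants do not deteriorate with time. The Poincaré inequality looks like the cheapest one, since for a single measure it only requires exponential tails. We show that it is much more restrictive when it is required of all the transition laws at once.

Throughout, $V$ is a $\mathcal C^\infty$ function on $\mathbb R^d$ such that $e^{-V}$ is integrable, and $\mu$ is the probability measure proportional to $e^{-V}dx$. The diffusion

$$dX_t=\sqrt2\,dB_t-\nabla V(X_t)\,dt$$

does not explode. Its semigroup $(P_t)$, with generator $\mathbf L=\Delta-\nabla V\cdot\nabla$, is symmetric in $L^2(\mu)$.

**Definition 1 (Poincaré constants).** *Let $C(t)\in(0,\infty]$ be the smallest constant such that*

$$P_t(f^2)(x)-(P_tf(x))^2\le C(t)\,P_t(|\nabla f|^2)(x)\tag{1}$$

*for all $x\in\mathbb R^d$ and $f\in\mathcal C_c^\infty$. The time-uniform constant is $C:=\sup_{t>0}C(t)$.*

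**Definition 2 (Talagrand and Logarithmic Sobolev constants).** *Let $T$ and $D$ be the smallest constants, possibly infinite, such that*

$$W_2(\nu,\mu)^2\le T\,H(\nu|\mu),\qquad \mathrm{Ent}_\mu(f^2)\le D\int|\nabla f|^2d\mu$$

*for all probability measures $\nu$ and all $f\in\mathcal C_c^\infty$. Here $W_2$ is the quadratic Wasserstein distance and $H$ is the relative entropy.*

The usual way to bound $C$ from above is a commutation relation

$$|\nabla P_tf|^2\le m(t)\,P_t(|\nabla f|^2),\qquad\int_0^\infty m(t)\,dt<\infty,\tag{2}$$

which gives $C\le2\int m$. The Bakry–Émery criterion provides (2) for uniformly convex $V$; see [2, 6]. Malrieu and Talay [10, Proposition 2] proved that $C<\infty$ when $d=1$, $V$ is convex, and $V''$ is bounded away from zero outside a compact set. They raised the problem of relaxing convexity.

Time-uniform inequalities for non-convex potentials were later obtained at high temperature in [8, 11]. Lu [9] obtained them at every temperature, for semiconvex potentials that are dissipative at large distances. In that setting he also goes in the converse direction and derives (2) from the time-uniform Poincaré inequality.

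Letting $t\to\infty$ in (1) shows that $C$ is at least the Poincaré constant of $\mu$. We prove that, for every $V$,

$$C\ge\frac49\,T,\qquad\text{and}\qquad C(t)\ge2t\ \text{ for all }t>0\ \text{ if }T=\infty .$$

The number $4/9$ is optimal, already for the potentials of [10, Proposition 2]. The number $2t$ is the constant of Brownian motion. Thus a potential whose Gibbs measure is not sub-Gaussian gives no gain in (1) at any time. On the other hand, we construct a potential with $C<\infty$ and $D=\infty$. No relation (2) holds for it, so the general lower bounds cannot be reached through commutation relations.

Our basic estimate is of Cramér–Rao type, in the spirit of the thermodynamic uncertainty relations [7]. Testing (1) on the logarithm of the evolving density, and deriving a Riccati inequality from it, are ideas used by Salez [13] for the cutoff phenomenon under nonnegative curvature. The passage from entropy dissipation to transport is due to Otto and Villani [12].

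## 2 A Lower Bound For The Poincaré Constant At A Fixed Time

We use some standard facts; see [2, Chapters 3 and 5]. The Dirichlet form $\mathcal E(f,g)=\int\nabla f\cdot\nabla g\,d\mu$ has the weighted Sobolev space $\mathbb H$ as its domain, and $\mathcal C_c^\infty$ is dense in $\mathbb H$. The semigroup is strongly continuous and contractive on $\mathbb H$. It satisfies $\mathcal E(P_tf,g)=\mathcal E(f,P_tg)$, and $P_tf\to\int f\,d\mu$ in $L^2(\mu)$.

Let $\mathcal A$ be the set of nonconstant probability densities $f\in\mathbb H$ that are bounded above and below by positive constants. It is stable under $P_t$, since $P_t$ is injective on $L^2(\mu)$. For $f\in\mathcal A$, set $f_t=P_tf$, $\nu_t=f_t\mu$, $u_t=\log f_t$, and

$$H(t)=\int u_t\,d\nu_t,\qquad I(t)=\mathcal E(f_t,u_t)=\int|\nabla u_t|^2d\nu_t .$$

Then $I$ is continuous and positive on $[0,\infty)$, and

$$H(t)=\int_t^\infty I(s)\,ds,\qquad W_2(\nu_0,\mu)\le\int_0^\infty\sqrt{I(s)}\,ds.\tag{3}$$

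For the second relation, note that $(\nu_t)$ solves the continuity equation with velocity $-\nabla u_t$. The superposition principle [1, Theorem 8.2.1] represents it by random integral curves of this field. This gives $W_2(\nu_0,\nu_t)\le\int_0^t\sqrt I$ with no moment assumption, and we let $t\to\infty$.

Every density of finite entropy is a limit in $L^1(\mu)$ of elements of $\mathcal A$, with convergence of the entropies. Since $H$ and $W_2$ are lower semicontinuous, it suffices to prove Theorems 1 and 2 for densities in $\mathcal A$.

**Lemma 1.** *Let $f\in\mathcal A$, $t>0$, and $y(t):=2\int_0^tds/I(s)$. Then*

$$2\int_0^t\!\!\int|\nabla P_{t-s}u_t|^2\,d\nu_s\,ds\le C(t)\,I(t)\tag{4}$$

*and*

$$I(t)\,y(t)\le C(t).\tag{5}$$

*Proof.* We may assume that $C(t)<\infty$. For $u\in\mathcal C_c^\infty$, Itô's formula for the bounded martingale $P_{t-s}u(X_s)$ gives

$$2\int_0^tP_s(|\nabla P_{t-s}u|^2)\,ds=P_t(u^2)-(P_tu)^2\le C(t)P_t(|\nabla u|^2).$$

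Integrating against $\nu_0$, we get

$$2\int_0^t\!\!\int|\nabla P_{t-s}u|^2\,d\nu_s\,ds\le C(t)\int|\nabla u|^2d\nu_t .$$

As $f$ is bounded, both sides are continuous in $u\in\mathbb H$. The choice $u=u_t$ gives (4).

By symmetry, $I(t)=\mathcal E(f_s,P_{t-s}u_t)$ for all $s\in[0,t]$. The Cauchy–Schwarz inequality then yields

$$I(t)^2\le I(s)\int|\nabla P_{t-s}u_t|^2d\nu_s.\tag{6}$$

Divide by $I(s)$, integrate in $s$ and use (4). This proves (5). ∎

**Theorem 1.** *Let $t>0$ be such that $C(t)<\infty$. Then, for all probability measures $\nu$,*

$$H(\nu P_t|\mu)\le\frac{C(t)}{2t}\,H(\nu|\mu).$$

*Consequently $C(t)\ge2t\,\big(1-\sqrt{t/T}\big)_+^2$ for all $t>0$. In particular, $C(t)\ge2t$ when $T=\infty$.*

*Remark 1.* For convex $V$ the Bakry–Émery bound is $C(t)\le2t$. It is therefore an equality at all times whenever $T=\infty$. This is the case for $V(x)=(1+|x|^2)^{\alpha/2}$ with $1\le\alpha<2$.

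*Proof (Theorem 1).* The Cauchy–Schwarz inequality gives

$$y(t)\ge\frac{2t^2}{H(0)-H(t)}.\tag{7}$$

Apply (5) and (7) to the initial density $f_r$:

$$I(r+t)\le\frac{C(t)}{2t^2}\big(H(r)-H(r+t)\big).$$

Integration over $r\ge0$ gives

$$H(t)\le\frac{C(t)}{2t^2}\int_0^tH(r)\,dr\le\theta H(0),\qquad\theta:=\frac{C(t)}{2t}.$$

If $\theta\ge1$, the second claim is obvious. Otherwise $H(kt)\le\theta^kH(0)$, and (3) gives

$$W_2(\nu_0,\mu)\le\sum_{k\ge0}\sqrt{t\,H(kt)}\le\frac{\sqrt{t\,H(0)}}{1-\sqrt\theta}.$$

Thus $T\le t/(1-\sqrt\theta)^2$, which is the second claim. ∎

## 3 Lower Bounds For The Time-Uniform Constant

In this section we assume that $C<\infty$. The process $X_{Ct}/\sqrt C$ is the diffusion with potential $V(\sqrt C\,x)$, and its time-uniform constant is $1$. We therefore take $C=1$ in the proofs.

### 3.1 Entropy, Transport And Logarithmic Sobolev Inequalities

Set

$$\eta(s):=\frac1{1+s^2}\quad\text{for }0\le s\le1,\qquad\eta(s):=\frac12e^{1-s}\quad\text{for }s\ge1 .$$

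Since $(1+s^2)e^{-s}$ is nonincreasing, $\eta(s)\le\frac e2e^{-s}$ for all $s\ge0$.

**Theorem 2.** *Suppose that $C<\infty$.*

*(i) For all $t>0$ and all probability measures $\nu$,*
$$H(\nu P_t|\mu)\le\eta(2t/C)\,H(\nu|\mu).$$

*(ii) One has $T\le\frac94C$.*

*(iii) If in addition $\mathrm{Hess}\,V\ge-K$ with $K\ge0$, then $D\le2C(2+KC)$.*

*Remark 2.* Under (2), inequality (6) with $s=0$ gives $I(t)\le m(t)I(0)$, hence $D\le4\int m$. In view of [9], the mere finiteness of $D$ in (iii) should not be regarded as new. The point of (iii) is that its constant is optimal.

*Proof (Theorem 2).* By (7), $y$ is an increasing $\mathcal C^1$ bijection of $[0,\infty)$. Define $J$ by $J(y(t))=I(t)$, so that $dt=\frac12J\,dy$. Relations (3) and (5) become

$$J(y)\le\frac1y,\qquad t=\frac12\int_0^{y(t)}\!J,\qquad H(t)=\frac12\int_{y(t)}^\infty\!J^2,\qquad W_2(\nu_0,\mu)\le\frac12\int_0^\infty\!J^{3/2}.\tag{8}$$

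In particular,

$$H(t)\le\frac1{2y(t)}.\tag{9}$$

For $a>0$, put $J_a(y)=\min(a,1/y)$. If a function $\varphi$ increases on $[0,a]$ and decreases on $[a,\infty)$, then

$$\varphi(J(y))\le\varphi(J_a(y))\qquad\text{for all }y>0.\tag{10}$$

(i) Let $s=2t$ and $Y=y(t)$. Choose $a=s/Y$ if $s\le1$, and $a=e^{s-1}/Y$ if $s\ge1$. In both cases

$$\int_0^YJ_a=s=\int_0^YJ,\qquad\int_0^YJ_a^2=\frac1Y\Big(\frac1{\eta(s)}-1\Big).$$

Integrating (10) with $\varphi(j)=2aj-j^2$ gives $\int_0^YJ^2\ge\int_0^YJ_a^2$. By (8) and (9),

$$H(0)-H(t)\ge\frac1{2Y}\Big(\frac1{\eta(s)}-1\Big)\ge\Big(\frac1{\eta(s)}-1\Big)H(t).$$

(ii) Choose $a=H(0)$. Then $\int_0^\infty J_a^2=2a=\int_0^\infty J^2$. Integrating (10) with $\varphi(j)=4\sqrt a\,j^{3/2}-3j^2$ gives

$$W_2(\nu_0,\mu)\le\frac12\int_0^\infty J_a^{3/2}=\frac32\sqrt{H(0)}.$$

(iii) The Bakry–Émery relation $|\nabla P_tf|\le e^{Kt}P_t|\nabla f|$ implies $I(t)\le e^{2Kt}I(0)$. Let $\tau=\log(1+K)/(2K)$, with $\tau=1/2$ if $K=0$. Then

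$$H(0)-H(\tau)\le\frac{I(0)}2,\qquad y(\tau)\ge\frac1{(1+K)I(0)} .$$

By (9), $H(0)\le\frac12(2+K)I(0)$. Since $I(0)=4\int|\nabla\sqrt f|^2d\mu$, we conclude by taking $f$ proportional to $g^2+\varepsilon$, with $g\in\mathcal C_c^\infty$, and letting $\varepsilon\to0$. ∎

### 3.2 A Faber–Krahn Inequality Without Curvature

For a nonempty open set $A$, define

$$\lambda(A):=\inf\Big\{\mathcal E(g,g):\ g\in\mathcal C_c^\infty(A),\ \int g^2d\mu=1\Big\}.$$

By Jensen's inequality, a Logarithmic Sobolev inequality implies

$$D\,\lambda(A)\ge\log\frac1{\mu(A)}.\tag{11}$$

Without a curvature bound, the square root of this estimate survives.

**Theorem 3.** *If $C<\infty$, then, for all nonempty open sets $A$,*

$$1+C\,\lambda(A)\ge\frac12\sqrt{\log\frac1{\mu(A)}}.$$

*Proof.* By exhaustion we may assume that $A$ is bounded. Let $\lambda=\lambda(A)>0$ and $\kappa=2\lambda$. Let $\phi\ge0$ be a first Dirichlet eigenfunction on $A$, extended by zero, with $\int\phi^2d\mu=1$. It is bounded and belongs to $\mathbb H$.

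Since $P_t$ dominates the semigroup killed outside $A$, we have $P_t(\phi^2)\ge(P_t\phi)^2\ge e^{-\kappa t}\phi^2$. Hence the density $f=(\phi^2+\varepsilon)/(1+\varepsilon)\in\mathcal A$ satisfies

$$I(0)\le2\kappa,\qquad f_t\ge e^{-\kappa s}f_{t-s}\quad(0\le s\le t).\tag{12}$$

We show that such a density cannot lose its entropy quickly. Set

$$Z(t):=\int_0^te^{-\kappa s}I(t-s)\,ds .$$

Then $Z(0)=0$, $Z'=I-\kappa Z$ and $0\le Z\le H(0)$.

Fix $t>0$ and put $G(s)=\int u_t\,d\nu_{t-s}-H(t)$ for $0\le s\le t$. We have $G(0)=0$ and $G'(s)=\mathcal E(f,P_{t-s}u_t)$. By the Cauchy–Schwarz inequality and (12),

$$G'(s)^2\le I(0)\int|\nabla P_{t-s}u_t|^2d\nu_0\le2\kappa e^{\kappa s}\int|\nabla P_{t-s}u_t|^2d\nu_s .$$

It follows from (4) that

$$\Big(\int_0^te^{-\kappa s}G'(s)\,ds\Big)^2\le\frac1\kappa\int_0^te^{-\kappa s}G'(s)^2ds\le I(t).\tag{13}$$

On the other hand, (12) gives $u_t\ge u_{t-s}-\kappa s$. Therefore

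$$G(s)\ge G_0(s):=H(t-s)-H(t)-\kappa s,$$

with equality at $s=0$. An integration by parts yields

$$\int_0^te^{-\kappa s}G'(s)\,ds\ge\int_0^te^{-\kappa s}G_0'(s)\,ds\ge Z(t)-1 .$$

Together with (13), this proves the Riccati inequality

$$Z'\ge(Z-1)_+^2-\kappa Z .$$

The right-hand side is at least $1$ whenever $Z\ge2+\kappa$. As $Z$ is bounded, it can never reach that level. Theorem 2(i) gives $H(1/2)\le H(0)/2$, so that

$$\frac{H(0)}2\le\int_0^{1/2}I=Z(1/2)+\kappa\int_0^{1/2}Z\le\Big(1+\frac\kappa2\Big)(2+\kappa)=2(1+\lambda)^2 .$$

As $\varepsilon\to0$, $H(0)$ tends to $\mathrm{Ent}_\mu(\phi^2)$, which is at least $\log(1/\mu(A))$. ∎

## 4 One-Dimensional Examples

### 4.1 A Criterion For The Time-Uniform Poincaré Inequality

We need an upper bound for $C$ that does not rely on (2) and loses no constant factor at small noise. We obtain it by propagating an isoperimetric inequality along the Fokker–Planck equation. The use of an isoperimetric function in a semigroup computation goes back to Bakry and Ledoux [3].

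Let $d=1$ and write $\mathbf L^*w=(w'+V'w)'$.

**Proposition 1.** *Suppose that $V'$ has at most linear growth. Let $\beta\ge2$, and let $w$ be a $\mathcal C^\infty$ function of polynomial growth such that $\inf w>0$ and*

$$\mathbf L^*w\ge w^3+2\beta\,w|w'|.\tag{14}$$

*Then $C\le\dfrac{\beta^2}{\beta^2-1}\,(\inf w)^{-2}$.*

*Proof.* Let $\pi$ be the probability measure proportional to $e^{-Q(z)}dz$, where $Q(z)=\beta^2\log\cosh(z/\beta)$. The function $g(z)=\sinh(z/\beta)$ lies in $L^2(\pi)$, has exactly one zero, and solves

$$g''-Q'g'=-(1-\beta^{-2})g .$$

By Sturm's oscillation theorem, the Poincaré constant of $\pi$ is $\beta^2/(\beta^2-1)$.

Let $\Psi$ be the distribution function of $\pi$, and set $\mathcal U=\Psi'\circ\Psi^{-1}$. Since $|Q'|\le\beta$ and $Q''\le1$,

$$|\mathcal U'|\le\beta,\qquad\mathcal U\,\mathcal U''\ge-1,\qquad\mathcal U(r)\le\beta\min(r,1-r).\tag{15}$$

Fix the starting point $x$. Let $p(t,z)$ and $F(t,z)$ be the density and the distribution function of $X_t$, with primes denoting derivatives in $z$. For $t>0$ they are smooth, $p$ is positive, and

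$$\partial_tp=\mathbf L^*p,\qquad\partial_tF=p'+V'p .$$

Set $h=w\,\mathcal U(F)-p$. A direct computation gives

$$(\mathbf L^*-\partial_t)h=\mathcal U(F)\,\mathbf L^*w+2w'\,\mathcal U'(F)\,p+w\,\mathcal U''(F)\,p^2 .$$

On $\{h>0\}$ we have $p<w\,\mathcal U(F)$. By (14) and (15), the right-hand side is then at least

$$\mathcal U(F)\big(\mathbf L^*w-2\beta w|w'|-w^3\big)\ge0 .$$

Kato's inequality now gives $\partial_th_+\le\mathbf L^*h_+$ in the sense of distributions. Moreover,

$$\int h_+(t,z)\,dz\le\beta\int w\min(F,1-F)\,dz\le\beta\,\mathbb E\Big|\int_x^{X_t}w(z)\,dz\Big| .$$

By the growth assumptions, the last term is locally bounded in $t$ and tends to $0$ as $t\to0$.

Test the differential inequality against $\chi(z/n)$, where $\chi\in\mathcal C_c^\infty$ is nonnegative and equals $1$ near $0$. The functions $\mathbf L[\chi(\cdot/n)]$ are uniformly bounded and tend pointwise to $0$. By dominated convergence, $\int h_+dz$ is nonincreasing in $t$. It therefore vanishes, which means that $p\ge w\,\mathcal U(F)$.

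Finally, the map $F(t,\cdot)^{-1}\circ\Psi$ sends $\pi$ to the law of $X_t$. Its derivative is $\mathcal U(F)/p$, evaluated at the image point, and is thus at most $1/\inf w$. The Poincaré inequality for $\pi$ gives the result. ∎

### 4.2 Optimality Of The Constants

**Theorem 4.** *Let $\varepsilon>0$, $t>0$ and $K\ge0$. Each of the following properties is satisfied by some smooth potential $V$ on $\mathbb R$ with $V''=1$ outside a compact set and $C\le1+\varepsilon$.*

*(i) There is a probability measure $\nu$ with $0<H(\nu|\mu)<\infty$ and*
$$H(\nu P_t|\mu)\ge(\eta(2t)-\varepsilon)\,H(\nu|\mu).$$
*If $t\ge1/2$, $V$ can be chosen convex.*

*(ii) $V$ is convex and $T\ge\frac94-\varepsilon$.*

*(iii) $V''\ge-K$ and $D\ge2(2+K)-\varepsilon$.*

*Proof.* We prescribe the function $J$ in (8) and build a potential from it.

*Step 1: the potential.* Let $J$ be smooth and positive on $(0,\infty)$, with $J(y)\le1/y$ and with equality outside a compact subset. The function $\xi(y)=\frac12\int_y^\infty J^{3/2}$ is a decreasing diffeomorphism of $(0,\infty)$. Define $U$ and $w$ on $(0,\infty)$ by

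$$U(\xi(y))=\frac12\int_y^\infty J^2,\qquad w(\xi(y))=\frac1{\sqrt{yJ(y)}} .$$

Near $0$ we have $U(x)=x^2/2$ and $w=1$, and we use these formulas for $x\le0$. At the point $\xi(y)$,

$$U'=\sqrt{J(y)},\qquad U''=(1/J)'(y),\qquad U'w=y^{-1/2}.\tag{16}$$

Differentiating the last identity shows that $(U'w)'=w^3$, and this also holds for $x\le0$. Furthermore $w\ge1$, and $U''=w=1$ outside a compact set. The ratio $U'(x)/x$ lies between two positive constants.

For $R\ge1$, take $V(x)=R^2U(x/R)$. Fix $\delta\in(0,1)$ and $\beta\ge2$, and set $w_R(x)=(1-\delta)w(x/R)$. Uniformly in $x$,

$$\mathbf L^*w_R=(1-\delta)^{-2}w_R^3+O(R^{-2}),\qquad w_R|w_R'|=O(R^{-1}).$$

So (14) holds for large $R$. Since $\delta$ and $\beta$ are arbitrary, Proposition 1 gives

$$\limsup_{R\to\infty}C\le1 .$$

*Step 2: the test measure.* Fix $y_0>0$, put $x_0=\xi(y_0)$, and choose $\rho\in\mathcal C_c^\infty$ with $\int\rho^2dx=1$. Let $\nu$ have Lebesgue density $\rho(x-Rx_0)^2$. Then $\nu=g^2\mu$, where $g\in\mathcal C_c^\infty$ is a constant multiple of $\rho(x-Rx_0)e^{V(x)/2}$.

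The ratio $V(x)/x^2$ is bounded above and below by positive constants independent of $R$. Hence $\log\int e^{-V}dx$ and the second moment of $\mu$ stay bounded. As $R\to\infty$, we obtain

$$\frac{H(\nu|\mu)}{R^2}\to\frac12\int_{y_0}^\infty J^2,\qquad\frac{W_2(\nu,\mu)}R\to\frac12\int_{y_0}^\infty J^{3/2},\qquad\frac{4\,\mathcal E(g,g)}{R^2}\to J(y_0).\tag{17}$$

Indeed, these three limits are $U(x_0)$, $x_0$ and $U'(x_0)^2$.

If $X_0$ has law $\nu$, Gronwall's lemma shows that $X_t/R$ converges in probability to the solution at time $t$ of $\dot x=-U'(x)$, started at $x_0$. By (16), this limit is $\xi(Y)$, where $\frac12\int_{y_0}^YJ=t$.

Let $0<r<\xi(Y)$ and $E=[Rr,\infty)$. Then $\nu P_t(E)\to1$ and $\mu(E)=O(e^{-R^2U(r)})$. We use

$$H(\nu P_t|\mu)\ge\nu P_t(E)\log\frac1{\mu(E)}-\log2$$

and let $r$ increase to $\xi(Y)$. This gives

$$\liminf_{R\to\infty}\frac{H(\nu P_t|\mu)}{R^2}\ge\frac12\int_Y^\infty J^2.\tag{18}$$

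*Step 3: the choice of $J$.* Take $1/J(y)=y+\chi(y)\varphi(y)$. Here $\chi$ is smooth and nondecreasing, vanishes near $0$, and equals $1$ on $[y_0,\infty)$. The function $\varphi\ge0$ is a mollification, by a compactly supported kernel, of one of the functions $\varphi_*$ below.

We let $R\to\infty$, then remove the mollification, and finally let $y_0\to0$. By dominated convergence, the right-hand sides of (17) and (18) tend to the same expressions with $y_0=0$ and with $J_*=1/(y+\varphi_*)$ in place of $J$.

First take $\varphi_*(y)=(1+K)(1-y)_+$. Then $(1/J)'=1+\chi'\varphi+\chi\varphi'\ge-K$, so $V''\ge-K$ by (16). We have

$$J_*(0)=\frac1{1+K},\qquad\frac12\int_0^\infty J_*^2=\frac{2+K}{2(1+K)} .$$

Thus $H(\nu|\mu)/\mathcal E(g,g)$ approaches $2(2+K)$, which proves (iii).

For $K=0$ the potential is convex and $J_*=\min(1,1/y)$. The first two limits in (17) approach $1$ and $3/2$, which proves (ii). If $t\ge1/2$, then $Y$ approaches $e^{2t-1}$ and the right-hand side of (18) approaches $\frac12e^{1-2t}$. This proves (i) in that case.

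If $s=2t<1$, take $\varphi_*(y)=(1/s-y)\mathbf 1_{\{y<1\}}$. Then $J_*=s$ on $(0,1)$, and $Y$ approaches $1$. The entropy limit in (17) approaches $(1+s^2)/2$, and the right-hand side of (18) approaches $1/2$. This completes the proof of (i). ∎

### 4.3 A Potential Without Logarithmic Sobolev Inequality

**Theorem 5.** *There exist a smooth potential $V$ on $\mathbb R$ with $C<\infty$, a constant $c$, and open intervals $A_j$ with $\mu(A_j)\to0$, such that*

$$\lambda(A_j)\le c\sqrt{\log\frac1{\mu(A_j)}}.$$

*Hence the square root in Theorem 3 is optimal, and $D=\infty$.*

*Remark 3.* By Theorem 2, this reversible diffusion satisfies
$$H(\nu P_t|\mu)\le\tfrac e2\,e^{-2t/C}H(\nu|\mu)$$
for all $\nu$ and $t$, although $\mu$ has no Logarithmic Sobolev inequality. By Remark 2, it satisfies no relation (2). It also has $T<\infty$. The first measures with $T<\infty$ and $D=\infty$ are due to Cattiaux and Guillin [5].

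*Proof (Theorem 5).* We slow the process down on an interval of length $2^{-j}$ near each point $4^j$. Choose smooth functions $\psi,\chi:\mathbb R\to[0,1]$. The function $\psi$ is supported in $[1,4]$ and equals $1$ on $[2,3]$. The function $\chi$ is supported in $[0,5]$ and equals $1$ on $[1,4]$. Set

$$\omega(x)=1+\sum_{j\ge1}2^j\psi\big(2^j(x-4^j)\big),\qquad\Theta(x)=x+\sum_{j\ge1}8^j\int_{-\infty}^x\chi\big(2^j(z-4^j)\big)\,dz,$$

$$V(x)=\int_0^x\frac{\Theta(z)}{\omega(z)}\,dz-\log\omega(x).$$

The intervals $4^j+2^{-j}[0,5]$ are disjoint and have total length $5$. For $x\le0$ we have $V(x)=x^2/2$. For $x\ge0$,

$$x\le\Theta(x)\le8x,\qquad1\le\omega(x)\le1+\sqrt x,\qquad|\omega'(x)|\le\|\psi'\|_\infty\,x .$$

Hence $V'=(\Theta-\omega')/\omega$ has at most linear growth. Since $\omega=1$ outside the above intervals,

$$e^{-V(x)}\le(1+\sqrt x)\,e^{5x-x^2/2}\qquad(x\ge0).\tag{19}$$

In particular $e^{-V}$ is integrable.

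By construction, $\mathbf L^*\omega=\Theta'$. On $4^j+2^{-j}[1,4]$ we have $\Theta'=1+8^j$ and $\omega^3+\omega|\omega'|=O(8^j)$. Elsewhere $\Theta'\ge1$, $\omega=1$ and $\omega'=0$. Thus $\omega^3+\omega|\omega'|\le c_0\,\mathbf L^*\omega$ for some constant $c_0$. It follows that $w=\delta\omega$ satisfies (14) with $\beta=2$ when $\delta$ is small. Proposition 1 gives $C<\infty$.

Let $A_j=4^j+2^{-j}(2,3)$. On this interval $\omega=1+2^j$, so that $0\le V'\le16\cdot2^j$. The oscillation of $V$ on $A_j$ is therefore at most $16$. Comparison with Lebesgue measure gives $\lambda(A_j)=O(4^j)$. By (19), $\log(1/\mu(A_j))\ge16^j/4$ for large $j$. This proves the stated bound, and (11) then shows that $D=\infty$. ∎

## 5 Applications

### 5.1 Euler Schemes

Consider the explicit Euler scheme

$$X^\gamma_{n+1}=X^\gamma_n-\gamma\nabla V(X_n^\gamma)+\sqrt{2\gamma}\,Y_{n+1},$$

where the $Y_n$ are independent standard Gaussian vectors. Let $C_n^\gamma$ be the supremum, over all starting points, of the Poincaré constant of the law of $X_n^\gamma$.

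**Proposition 2.** *For every smooth $V$ with $e^{-V}$ integrable, and every $t>0$,*

$$\liminf_{\gamma\to0}C^\gamma_{\lfloor t/\gamma\rfloor}\ge2t\big(1-\sqrt{t/T}\big)_+^2,\qquad\liminf_{\gamma\to0}\ \sup_nC_n^\gamma\ge\frac49\,T .$$

*Proof.* For a fixed starting point, $X^\gamma_{\lfloor t/\gamma\rfloor}$ converges in law to $X_t$. This is classical for a Lipschitz drift, and it extends by localization because the diffusion does not explode. Passing to the limit in the Poincaré inequality gives $\liminf_{\gamma\to0}C^\gamma_{\lfloor t/\gamma\rfloor}\ge C(t)$. Theorems 1 and 2 conclude. ∎

For convex potentials with Lipschitz gradient, [10, Theorem 2 and Remark 3] gives the Logarithmic Sobolev constant $4n\gamma$ for small $\gamma$, hence the Poincaré constant $2n\gamma$. Proposition 2 shows that both are asymptotically optimal, at every time, for each such potential with $T=\infty$. We make no claim for a fixed step, since the proof of Lemma 1 uses reversibility.

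### 5.2 Monte Carlo Simulations

A Poincaré inequality for $\mu$ alone gives deviation bounds with exponent proportional to $N\min(r,r^2)$, as in [10, Theorem 7]. The time-uniform inequality gives Gaussian bounds for all $r$.

**Proposition 3.** *Suppose that $C<\infty$, and let $X_1,\dots,X_N$ be independent with law $\mu$. For all $1$-Lipschitz functions $f$ and all $r\ge0$,*

$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^Nf(X_i)-\int f\,d\mu\Big|\ge r\Big)\le2\exp\Big(-\frac{4Nr^2}{9C}\Big).$$

*The number $4/9$ cannot be increased, even for convex potentials on $\mathbb R$.*

*Proof.* By Theorem 2, $W_1(\nu,\mu)^2\le\frac94C\,H(\nu|\mu)$ for all $\nu$. The Bobkov–Götze theorem [4] turns this into

$$\log\int e^{\theta(f-\int f d\mu)}d\mu\le\frac9{16}C\theta^2\qquad(\theta\in\mathbb R).$$

Chernoff's bound gives the inequality.

For optimality, take $N=1$, $f(x)=x$, and the potentials of Theorem 4(ii). The mean of $\mu$ stays bounded as $R\to\infty$, while

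$$\mu([Rx_0,Rx_0+1])=e^{-R^2U(x_0)+O(R)} .$$

Since $\limsup_{R\to\infty}C\le1$, and since $(x_0,U(x_0))$ can be made arbitrarily close to $(3/2,1)$, no number larger than $4/9$ is admissible. ∎
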